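\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\vol}{vol}

\title{Minimizing Indefinite Quadratic Forms over Integers in Polyhedra by Linear Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hildebrand, Weismantel and Zemmer gave an FPTAS for minimizing $x^TQx$ over the integer points of a polyhedron in fixed dimension when $Q$ has at most one negative or at most one positive eigenvalue. We give a short proof of their theorem in which the only subroutine is Lenstra's algorithm for integer linear programming. The proof ignores the eigenvalues and finds an exact minimizer, so it also reproves the recent result of Ari and Hildebrand, and of Wei, that the problem is solvable in polynomial time. It rests on one observation: two candidate points that have comparable slacks and are congruent modulo $2^{n+1}$ yield a pair of linear optimality cuts that halves the volume of the search region.
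\end{abstract}

\section{Introduction}

This paper concerns the integer program
\begin{equation}
\label{eq:problem}
\min\{f(x) : x\in P\cap\Z^n\},
\end{equation}
where $f(x)=x^TQx$ for a symmetric $Q\in\Z^{n\times n}$, and $P=\{x\in\R^n : Ax\le b\}$ with $A\in\Z^{m\times n}$ and $b\in\Z^m$. The dimension $n$ is fixed. \emph{Size} means binary encoding length, and running times are measured against the total size of $A$, $b$ and $Q$.

Problem~\eqref{eq:problem} has long been known to be solvable in polynomial time for $Q=0$~\cite{Lenstra}, for convex $f$~\cite{KP}, for concave $f$~\cite{CHKM}, and for $n=2$~\cite{DW}. Hildebrand, Weismantel and Zemmer~\cite{HWZ} gave an approximation scheme for forms with at most one negative or at most one positive eigenvalue. They diagonalize $Q$, write $f$ as a product of two irrational functions, and slice $P$ until one factor is almost constant. The other factor is optimized by means of convex semi-algebraic integer programming~\cite{KP}, vertex enumeration for integer hulls, and separation bounds for square roots.

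In 2026, Ari and Hildebrand~\cite{AH} and Wei~\cite{Wei} showed that Problem~\eqref{eq:problem} can be solved exactly for every $Q$. The proof in~\cite{AH} has three stages. It refines a Goemans--Rothvo\ss{} cover by parallelepipeds into cells. It then searches each cell for an integer direction of negative curvature, working through a sequence of scaled lattices. On cells without such a direction, it applies an algorithm of Hildebrand and G\"o\ss{} for convex integer feasibility with a separation oracle that accepts only integer queries. A further manuscript~\cite{AH2} treats mixed-integer and cubic problems. We know \cite{Wei} and \cite{AH2} only through the accounts in~\cite{DP,H}, so our comparison of proofs is with \cite{HWZ} and~\cite{AH}.

The theorem of~\cite{HWZ} is stated after a reduction to bounded $P$ by means of~\cite{DDM}. We likewise take $P$ to be bounded, and we spell out the reduction in Proposition~\ref{prop:unbounded}. The notion of approximation is the following.

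\begin{definition}[\cite{HWZ}]
\label{def:fptas}
Let $f_{\min}$ be the optimal value and let $\epsilon>0$. A feasible point $x$ is \emph{$\epsilon$-approximate} if either $f_{\min}\ge0$ and $f(x)\le(1+\epsilon)f_{\min}$, or $f_{\min}<0$ and $f(x)\le f_{\min}/(1+\epsilon)$. A \emph{fully polynomial-time approximation scheme} (FPTAS) returns such a point, or correctly reports infeasibility, in time polynomial in $1/\epsilon$ and the input size.
\end{definition}

Our proof starts from two known ideas. The first is to group the feasible points into \emph{cells} by the orders of magnitude of their slacks. These are the reflecting sets of Cook, Hartmann, Kannan and McDiarmid~\cite{CHKM}. Such cells are used for quadratic objectives in~\cite{AH,Wei}, and for approximation relative to the range of a polynomial in~\cite{H}. The second idea is that an optimal point $z$ with feasible neighbors $z\pm d$ lies in the \emph{slab} $|2d^TQz|\le d^TQd$. Lokshtanov~\cite{Lok} branches on the integer levels of such slabs; see also Zemmer~\cite{Zemmer}. Ari and Hildebrand~\cite[Section~5]{AH} keep the slabs as inequalities in a preprocessing step that improves their running time.

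What we add is a choice of $d$ for which slabs alone solve the problem. If the search region contains integer points $x$ and $x+2^{n+1}d$ with $d\in\Z^n$, then the slab of $d$ contains at most half of its volume, whatever the sign of $d^TQd$. Cutting repeatedly therefore leaves at most one candidate in each residue class modulo $2^{n+1}$. This one step replaces both the search for negative curvature and the convex integer feasibility algorithm of~\cite{AH}. Measuring progress by volume is standard for cutting-plane methods, and it was used in~\cite{OWW} to reduce convex integer minimization to mixed-integer linear programming.

\begin{theorem}
\label{thm:main}
For fixed $n$ there is a polynomial-time algorithm that, given a bounded $P$ and any symmetric $Q\in\Z^{n\times n}$, returns an optimal solution of Problem~\eqref{eq:problem} or correctly reports infeasibility.
\end{theorem}

The statement is due to~\cite{AH,Wei}; our contribution is the proof. We do not pursue the finer running-time bounds of~\cite{AH}. The main theorem of~\cite{HWZ} is a special case.

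\begin{corollary}[\cite{HWZ}]
\label{cor:hwz}
For fixed $n$, Problem~\eqref{eq:problem} admits an FPTAS if $Q$ has at most one negative eigenvalue, and also if $Q$ has at most one positive eigenvalue.
\end{corollary}

\begin{proof}
The optimal solution given by Theorem~\ref{thm:main} is $\epsilon$-approximate for every $\epsilon>0$.
\end{proof}

The proof of Theorem~\ref{thm:main} uses two known results, both about linear inequalities. The first cannot be avoided, since deciding integer feasibility is the case $Q=0$ of Corollary~\ref{cor:hwz}.

\begin{theorem}
\label{thm:known}
Let $n$ be fixed.
\begin{enumerate}[(i)]
\item \textup{(Lenstra~\cite{Lenstra})} One can decide in polynomial time whether a system of rational linear inequalities has a solution in $\Z^n$. Hence, by binary search on each coordinate in turn, one can find the lexicographically smallest and largest integer points of a rational polytope that has any.
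\item \textup{(See \cite[Section~6.1]{Mat})} Any $N$ hyperplanes divide $\R^n$ into at most $\sum_{j=0}^n\binom Nj\le(N+1)^n$ open regions.
\end{enumerate}
\end{theorem}

Section~\ref{sec:tools} introduces cells and slabs and proves the halving lemma. Section~\ref{sec:algorithm} gives the algorithm and proves Theorem~\ref{thm:main}.

\section{Cells and Slabs}
\label{sec:tools}

Let $\Delta\ge1$ be the least integer that bounds the absolute values of the entries of $A$, $b$ and $Q$. Put
\[
R:=n!\,\Delta^n,\qquad G:=2n^2R^2,\qquad M:=2^{n+1}.
\]
Then $R$ and $G$ have polynomial size, and $M$ is a constant. By Cramer's rule, $P\subseteq[-R,R]^n$. We add the inequalities $-R\le x_j\le R$ to $Ax\le b$ and write the rows of the enlarged system as $a_i^Tx\le b_i$, $i=1,\dots,m$. All entries are at most $R$ in absolute value, so the slacks $s_i(x):=b_i-a_i^Tx$ lie in $[0,G]$ for $x\in P$.

Let $W$ be the set of those numbers $2^k-1$, $k\ge0$, that are at most $G$. Thus $|W|=O(\log G)$. The intervals $[w,2w]$ with $w\in W$, namely $[0,0]$, $[1,2]$, $[3,6]$, $[7,14],\dots$, are disjoint and cover $\{0,1,\dots,G\}$.

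\begin{definition}
A \emph{cell} is a set of the form
\[
\{x\in\R^n : w_i-\tfrac12<s_i(x)<2w_i+\tfrac12\ \text{ for } i=1,\dots,m\},\qquad w\in W^m,
\]
that contains an integer point.
\end{definition}

For integer $x$ these conditions read $w_i\le s_i(x)\le2w_i$. So every integer point of a cell is feasible, and every feasible point lies in exactly one cell. The margins of $\frac12$ serve only to give the cells positive volume. The following lemma is essentially the argument of~\cite{CHKM}.

\begin{lemma}
\label{lem:cells}
The cells can be listed in polynomial time. If $x,y,z$ are integer points of the same cell and $|\lambda|\le1$, then $z+\lambda(y-x)\in P$.
\end{lemma}

\begin{proof}
The second claim holds because $|a_i^T(y-x)|=|s_i(x)-s_i(y)|\le w_i\le s_i(z)$ for all $i$.

For the first claim, call $(w_1,\dots,w_j)\in W^j$ \emph{viable} if it has a witness $x\in\Z^n$ with $w_i\le s_i(x)\le2w_i$ for all $i\le j$. The equations $s_i(x)=w-\frac12$, with $i\le m$ and $w\in W$, define at most $N:=m|W|$ hyperplanes. These contain no integer point, and witnesses of two different tuples of the same length are separated by one of them. By Theorem~\ref{thm:known}(ii), there are at most $(N+1)^n$ viable tuples of each length. Start with the empty tuple. For $j=1,\dots,m$, extend each viable tuple of length $j-1$ in all $|W|$ ways, and keep the viable extensions, using Theorem~\ref{thm:known}(i). The tuples kept at the end describe the cells.
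\end{proof}

\begin{definition}
The \emph{slab} of $d\in\Z^n$ is
\[
S(d):=\{z\in\R^n : -f(d)<2d^TQz+\tfrac12<f(d)\}.
\]
It is empty if $f(d)\le0$.
\end{definition}

If the problem is feasible, let $x_{\min}$ denote its lexicographically smallest optimal solution.

\begin{lemma}
\label{lem:valid}
If $d\in\Z^n$ is lexicographically positive and $x_{\min}\pm d\in P$, then $x_{\min}\in S(d)$.
\end{lemma}

\begin{proof}
Put $g:=2d^TQx_{\min}$, so that $f(x_{\min}\pm d)-f(x_{\min})=f(d)\pm g$. Optimality gives $f(d)+g\ge0$. The feasible point $x_{\min}-d$ is lexicographically smaller than $x_{\min}$, so it is not optimal, and integrality gives $f(d)-g\ge1$. Hence $-f(d)<g+\frac12<f(d)$.
\end{proof}

The next lemma is the key step. The slab $S(d)$ is only one step $d$ thick, so it contains little of a convex set that has room for many such steps.

\begin{lemma}
\label{lem:halving}
Let $d\in\Z^n$, and let $K\subseteq\R^n$ be a bounded convex set that contains points $x$ and $x+Md$. Then $\vol(K\cap S(d))\le\frac12\vol(K)$.
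\end{lemma}

\begin{proof}
Put $K':=K\cap S(d)$. We may assume $f(d)>0$, as otherwise $K'$ is empty. On $S(d)$, the value $2d^TQz$ stays in an open interval of length $2f(d)$, and adding $d$ to $z$ raises this value by exactly $2f(d)$. The translates $K'+jd$, $j\in\Z$, are therefore pairwise disjoint. So are the sets
\[
\tfrac12\bigl(K'+x+jd\bigr),\qquad j=1,\dots,M.
\]
By convexity, $K$ contains each point $x+jd$, and hence each of these sets. Each set has volume $2^{-n}\vol(K')$, so $\vol(K)\ge M2^{-n}\vol(K')=2\vol(K')$.
\end{proof}

\section{Exact Algorithm for Quadratic Forms}
\label{sec:algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm makes one \emph{run} for each cell $C$ and each residue class $\Lambda=r+M\Z^n$, $r\in\{0,\dots,M-1\}^n$. A run starts with $K:=C$ and repeats the following steps.
\begin{enumerate}
\item If $K\cap\Lambda=\emptyset$, end the run.
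\item Find the lexicographically smallest point $x$ and largest point $y$ of $K\cap\Lambda$. If $x=y$, record $x$ and end the run.
\item Put $d:=(y-x)/M$ and replace $K$ by $K\cap S(d)$.
\end{enumerate}
The algorithm returns a recorded point with the least value of $f$, and reports infeasibility if no point was recorded. The vector $d$ in Step~3 is lexicographically positive, and it is integral because $x,y\in\Lambda$.

First, we bound the running time. By Lemma~\ref{lem:cells}, there are polynomially many runs. In Step~3 we have $x,y\in P$, so $\|d\|_\infty\le R$ and $\|2Qd\|_1\le G$. Thus every inequality defining $K$, whether it comes from $C$ or from a slab, has polynomial size and is of the form
\[
c^Tz<\beta+\tfrac12,\qquad c\in\Z^n,\quad \beta\in\Z,\quad \|c\|_1\le G.
\]
For integer $z$ it is equivalent to $c^Tz\le\beta$. Consequently, if $K$ contains an integer point $z$, then it contains $z+u$ whenever $\|u\|_\infty<1/(2G)$, and so $\vol(K)\ge G^{-n}$. On the other hand, $C\subseteq(-R-\frac12,R+\frac12)^n$, and by Lemma~\ref{lem:halving} each execution of Step~3 at least halves $\vol(K)$. If $K\cap\Lambda$ is still nonempty after $t$ executions, then
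\[
G^{-n}\le2^{-t}(2R+1)^n,\qquad\text{that is,}\qquad t\le n\log_2\bigl((2R+1)G\bigr).
\]
So each run ends after polynomially many iterations, each of which adds two inequalities. Steps~1 and~2 take polynomial time by Theorem~\ref{thm:known}(i), applied to the inequalities $c^T(r+Mv)\le\beta$ in the unknown $v\in\Z^n$.

Second, we prove correctness. Every recorded point is an integer point of a cell and is therefore feasible. It remains to show that $x_{\min}$ is recorded when the problem is feasible. Take the run with $x_{\min}\in C\cap\Lambda$. Whenever it reaches Step~3, the points $x$, $y$ and $x_{\min}$ are integer points of $C$. Lemma~\ref{lem:cells} with $\lambda=\pm1/M$ gives $x_{\min}\pm d\in P$, and Lemma~\ref{lem:valid} gives $x_{\min}\in S(d)$. Hence $x_{\min}$ stays in $K\cap\Lambda$ throughout, and the run can end only by recording it.
\end{proof}

\begin{remark}
A run with $x_{\min}\notin C\cap\Lambda$ may cut off its own best point, or all of its points. This does no harm. For this reason the algorithm never has to find out on which cells $f$ behaves like a convex function.
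\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also covers objectives $x^TQx+c^Tx$ with $c\in\Z^n$. Add a variable constrained by $x_{n+1}=1$, and minimize the form $2x^TQx+2x_{n+1}c^Tx$.
\end{remark}

We close with unbounded polyhedra. As in~\cite{HWZ}, they are handled by the following bounds on the size of solutions, which hold even in variable dimension.

\begin{theorem}[Del Pia, Dey and Molinaro~\cite{DDM}]
\label{thm:size}
There is a polynomial $\pi$ such that the following hold for every instance of Problem~\eqref{eq:problem} of size $\varphi$, with $P$ not necessarily bounded.
\begin{enumerate}[(i)]
\item If there is an optimal solution, then there is one with $\|x\|_\infty\le2^{\pi(\varphi)}$.
\item If $\gamma$ is an integer of size $\sigma$ and some feasible $x$ has $f(x)\le\gamma$, then some such $x$ has $\|x\|_\infty\le2^{\pi(\varphi+\sigma)}$.
\end{enumerate}
\end{theorem}

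\begin{proposition}
\label{prop:unbounded}
For fixed $n$ and arbitrary $P$, one can decide in polynomial time whether Problem~\eqref{eq:problem} is infeasible or unbounded, and find an optimal solution if it is neither. In particular, Corollary~\ref{cor:hwz} does not require $P$ to be bounded.
\end{proposition}

\begin{proof}
Test feasibility by Theorem~\ref{thm:known}(i). Since $f$ is integer-valued on $\Z^n$, a feasible problem either has an optimal solution or is unbounded. Apply Theorem~\ref{thm:main} to the intersection of $P$ with the box of Theorem~\ref{thm:size}(i). If this intersection has no integer point, the problem is unbounded. Otherwise let $\bar x$ be the point returned; then $\bar x$ is optimal unless the problem is unbounded. So the problem is unbounded exactly when some feasible point has value at most $\gamma:=f(\bar x)-1$. A second application of Theorem~\ref{thm:main}, with the box of Theorem~\ref{thm:size}(ii), decides this.
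\end{proof}

\begin{thebibliography}{99}

\bibitem{AH}
C.~Ari and R.~Hildebrand.
Bounded integer quadratic programming via symmetric displacement covers.
arXiv:2609.17889, 2026.

\bibitem{AH2}
C.~Ari and R.~Hildebrand.
Hidden convexity via symmetric displacement covers: mixed-integer quadratic programming and integer cubic programming in fixed dimension.
Manuscript, 2026. Cited from~\cite{H}.

\bibitem{CHKM}
W.~Cook, M.~Hartmann, R.~Kannan, and C.~McDiarmid.
On integer points in polyhedra.
\emph{Combinatorica}, 12:27--37, 1992.

\bibitem{DP}
A.~Del Pia.
Two-stage mixed-integer quadratic programming in polynomial time.
arXiv:2611.14837, 2026.

\bibitem{DDM}
A.~Del Pia, S.~S. Dey, and M.~Molinaro.
Mixed-integer quadratic programming is in NP.
\emph{Mathematical Programming}, 162:225--240, 2017.

\bibitem{DW}
A.~Del Pia and R.~Weismantel.
Integer quadratic programming in the plane.
In \emph{Proceedings of SODA}, 2014.

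\bibitem{H}
R.~Hildebrand.
A short proof of a range-relative FPTAS for polynomial integer optimization over bounded polyhedra.
arXiv:2610.29573, 2026.

\bibitem{HWZ}
R.~Hildebrand, R.~Weismantel, and K.~Zemmer.
An FPTAS for minimizing indefinite quadratic forms over integers in polyhedra.
In \emph{Proceedings of SODA}, 2016. arXiv:1507.00969.

\bibitem{KP}
L.~Khachiyan and L.~Porkolab.
Integer optimization on convex semialgebraic sets.
\emph{Discrete \& Computational Geometry}, 23:207--224, 2000.

\bibitem{Lenstra}
H.~W. Lenstra, Jr.
Integer programming with a fixed number of variables.
\emph{Mathematics of Operations Research}, 8:538--548, 1983.

\bibitem{Lok}
D.~Lokshtanov.
Parameterized integer quadratic programming: variables and coefficients.
arXiv:1511.00310, 2015.

\bibitem{Mat}
J.~Matou\v{s}ek.
\emph{Lectures on Discrete Geometry}.
Springer, 2002.

\bibitem{OWW}
T.~Oertel, C.~Wagner, and R.~Weismantel.
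Integer convex minimization by mixed integer linear optimization.
\emph{Operations Research Letters}, 42:424--428, 2014.

\bibitem{Wei}
Wei.
Integer quadratic programming in fixed dimension is polynomial-time solvable.
Manuscript, 2026. Cited from~\cite{DP,H}.

\bibitem{Zemmer}
K.~Zemmer.
\emph{Integer Polynomial Optimization in Fixed Dimension}.
PhD thesis, ETH Z\"urich, 2017.

\end{thebibliography}

\end{document}
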